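# The Limits of Tractable Recursive Clustering Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recursive clustering method selects a main cluster of a weighted network, removes it, and repeats. We ask how cohesive its clusters can be guaranteed to be if a main cluster must be found in polynomial time. The methods considered satisfy six axioms: connectedness, independence of irrelevant alternatives, anonymity, clique dominance, responsiveness, and continuity. No objective function is assumed.

Under the Exponential Time Hypothesis, every such polynomial-time method produces arbitrarily large clusters in which all but a negligible amount of link weight touches a bounded number of hubs. Conversely, for each $d$ there is such a method whose large clusters all contain $d$ hubs strongly linked to every other member. Hence any constant lower bound on the degree or connectivity of large clusters can be guaranteed, and no bound tending to infinity can. Without responsiveness, clusters of $n$ nodes can be guaranteed degree of order $n^{1-\delta}$ for every $\delta>0$ but, under Gap-ETH, not $n^{1-o(1)}$.

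JEL Classification: C63; D71; D85

Keywords: networks; clustering; community structure; axioms; computational complexity

## 1. Introduction

We study which notions of community can be delivered by a recursive clustering method that runs in polynomial time. The framework is due to Kitti, Pihlava and Salonen (2018). Their function $F$ extracts a set of greatest average degree and continues on the remaining nodes. Its clusters are connected, they are independent of irrelevant alternatives, and they can be computed efficiently.

Connectedness, however, is a weak notion of community. Take $d$ hubs that are linked to everybody, and a million other nodes with no links among themselves. We call such a graph a *book*. The function $F$ declares it a single community. One would like to replace the average degree by a better criterion, under which large clusters are dense, or at least better and better connected as they grow.

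We show that no efficient replacement of this kind exists within a wide class of methods. We keep the first two axioms of Kitti *et al.* and replace their axiom on average degrees by four qualitative ones. Assuming the Exponential Time Hypothesis (ETH), every polynomial-time method on weighted networks that satisfies these axioms has arbitrarily large clusters held together by boundedly many hubs (Theorem 1).

Books turn out to be the only obstacle. Consider any index of cohesion that does not fall when links are added and that has a limit on large books. Under the same assumptions, a level of the index can be guaranteed in large clusters if and only if large books reach that level for some fixed $d$ (Theorem 2).

The axiomatic study of clustering owes much to the impossibility theorem of Kleinberg (2002). Later work restored consistency by turning to quality measures (Ackerman and Ben-David 2008), to networks (van Laarhoven and Marchiori 2014), or to hierarchies (Kuroda *et al.* 2026). Borgs *et al.* (2016) axiomatize communities in preference networks and study the complexity of the resulting rules.

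Willson and Warnow (2024) propose, for unweighted graphs, that the minimum cut of a cluster should grow without bound in its size. They show that optimal partitions in the constant Potts model have this property, while recursive extraction of $k$-cores does not. In our weighted setting the analogous requirement is logically compatible with the axioms. It conflicts with them only when polynomial running time is added.

The literature on dense subgraphs has met this tension one objective at a time (see the survey by Lanciano *et al.* 2023). The average degree favors large sparse sets and admits "free riders" (Tsourakakis *et al.* 2013, Wu *et al.* 2015). Prescribing both size and density is NP-hard except at very low densities (Holzapfel *et al.* 2006). Kawase and Miyauchi (2018) divide link weight by a convex function of size, and prove hardness for a size function built from the instance.

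The closest general results that we know are those of Lewis and Yannakakis (1980) and Khot and Raman (2002) on large induced subgraphs with a hereditary property. There the objective is the number of nodes. Here the criterion is unspecified, and the family of possible clusters need not be hereditary.

Section 2 contains the definitions and the axioms. Section 3 contains the results and the proofs of the lower bounds. The Appendix verifies the properties of particular methods.

## 2. Preliminaries

A *network* $G=(V,A)$ consists of a finite nonempty node set $V$ and a symmetric nonnegative matrix $A=(a_{ij})$ with zero diagonal. A pair of positive weight is a *link*. A *graph* is a network with all weights in $\{0,1\}$, and $K_n$ is the complete graph on $n$ nodes.

We write $|G|$ for the number of nodes, $a^*(G)$ for the largest weight, and $G[S]$ for the subnetwork on $S\subset V$. The total weight of the unordered pairs in $S$ is $w(S)$, and the average degree is $v(S)=2w(S)/|S|$. For $t>0$, let $G_t$ be the graph on $V$ formed by the links of weight at least $t$.

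The network $G+H$ consists of disjoint copies of $G$ and $H$ with no links between them. We write $H\le G$ if a copy of $H$ is obtained from $G$ by deleting nodes and lowering weights. For graphs, $X\to Y$ means that there is a *homomorphism* from $X$ to $Y$, that is, a map of nodes that takes links to links.

A *recursive clustering function* $f$ is specified by giving, for each $G$, a nonempty family $M(G)$ of nonempty node sets, the *main clusters*. We require main clusters to have at least two nodes whenever $G$ has a link. An ordered partition is obtained by choosing a main cluster, deleting it, and repeating.

Main clusters may overlap, and the choice among them is arbitrary. This freedom is needed for our question to be of interest. If main clusters had to be disjoint, connectedness and symmetry would already make every star a single cluster.

Write $G\succeq H$ if some main cluster of $G+H$ lies in $G$. Write $G\succ H$ if all of them do.

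### 2.1. Axioms

The first two axioms are those of Kitti *et al.* (2018).

**Axiom 1** (Connectedness)**.** Every main cluster induces a connected subnetwork.

**Axiom 2** (Independence of Irrelevant Alternatives)**.** Let $S\in M(G)$. If $G'$ is obtained by deleting nodes outside $S$ and lowering weights of pairs not contained in $S$, then $S\in M(G')$.

**Axiom 3** (Anonymity)**.** An isomorphism of networks maps main clusters to main clusters.

Under Axioms 1 and 3, the relation $\succeq$ is complete and depends only on isomorphism types. Moreover, $G\succ H$ holds exactly when $H\succeq G$ fails.

**Axiom 4** (Clique Dominance)**.** For every graph $H$ there is an $n$ such that $K_n\succ H$.

Given Axiom 1, this is implied by the average degree monotonicity of Kitti *et al.*, because for large $n$ every subset of $H$ has a lower average degree than $K_n+H$.

The next axiom is an analogue of the positive responsiveness of May (1952). Strengthening a main cluster breaks a tie with a separate part of the network in its favor.

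**Axiom 5** (Responsiveness)**.** Let $S$ be a main cluster of $G+H$ lying in $G$. If $G'$ is obtained from $G$ by raising one or more weights inside $S$, possibly from zero, then $G'\succ H$.

**Axiom 6** (Continuity)**.** If $G\succ H$, then $G\succ H'$ for all $H'$ on the node set of $H$ with weights close enough to those of $H$.

Counterparts of Axioms 3 and 6 for quality functions appear in van Laarhoven and Marchiori (2014).

### 2.2. Clustering functions $F$, $f_Q$, and $F_d$

The main clusters of $F$ are the maximal connected maximizers of $v$.

Call a nonnegative function $Q$ of networks a *quality function* if:

- it is isomorphism invariant and continuous in the weights;
- it vanishes exactly on the networks without links;
- it is nondecreasing in each weight, and strictly increasing on connected networks;
- $Q(G+H)\le\max\{Q(G),Q(H)\}$;
- the sequence $Q(K_n)$ has no largest term.

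The main clusters of $f_Q$ are the connected sets $S$ that maximize $Q(G[S])$.

The following functions will show that our lower bound is exact. Fix a rational $\theta\in(0,1)$ for the rest of the paper, and call a link *strong* if its weight is at least $\theta a^*(G)$. Let $d\ge2$ and $\beta=\theta^2/(1-\theta)$.

A *spine* is a set $C\subset V$ with $2\le|C|\le d$. If $i\in C$ or $|C|=d$, let $x_i$ be the least weight of a pair in $C\cup\{i\}$. Otherwise let $x_i=0$. Let $\lambda(G,C)$ be the solution $\lambda\ge0$ of

$$\lambda^2=\beta\sum_{i<j}a_{ij}\,\max\bigl\{\min\{x_i,x_j\}-\lambda,\ 0\bigr\}.\tag{1}$$

The solution exists and is unique, since the right side is nonnegative, continuous and nonincreasing in $\lambda$.

If $G$ has a link, the main clusters of $F_d$ are the sets

$$S(G,C)=\{i\in V\mid x_i>\lambda(G,C)\},$$

where $C$ maximizes $\lambda(G,C)$. If $G$ has no links, they are the singletons.

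### 2.3. Tractability and cohesion

A clustering function is *tractable* if some algorithm finds one main cluster of any network with rational weights, in time polynomial in the length of the input.

ETH says that, for some $s>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{sm})$. This form is equivalent to the usual one by Impagliazzo, Paturi and Zane (2001). We use ETH only through the following standard consequence.

**(C)** There is no constant $c$ such that, for every fixed $k$, some algorithm decides in time $O(N^c)$ whether a graph with $N$ nodes has a $k$-clique.

To derive (C), split the clauses into $k$ nearly equal groups. Take a node for each satisfying assignment of each group, and link compatible assignments of different groups. This graph has at most $k\,7^{\lceil m/k\rceil}$ nodes, and it has a $k$-clique exactly when the formula is satisfiable.

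The *book* $B_{d,n}$ is the graph on $n$ nodes in which $d$ nodes are linked to all others and there are no further links. A *$(d,\eta)$-hub network* has largest weight $1$ and contains a set $D$ with $|D|\le d$ and $w(V\setminus D)\le\eta$.

We say that $f$ *resists hubs* if for every $d$ there are $L$ and $\eta>0$ such that every $(d,\eta)$-hub network has some main cluster with at most $L$ nodes. This is a very weak demand: $L$ may grow arbitrarily fast with $d$, and ties may be broken favorably.

## 3. Results

We first record that the axioms have many solutions.

**Proposition 1.** *The function $F$, and $f_Q$ for every quality function $Q$, satisfy Axioms 1–6. The function $F$ is tractable.*

*Proof.* See the Appendix. □

**Proposition 2.** *For each $d\ge2$, the function $F_d$ is tractable, is invariant under scaling of the weights, and satisfies Axioms 1–6. In every main cluster with $n>d$ nodes, the strong links contain a copy of $B_{d,n}$.*

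*Proof.* See the Appendix. □

The lower bound needs three lemmas. The first shows that a clustering function ranks all networks.

Call $S\subset V$ a *best set* of $G$ if $S$, taken in the first copy, is a main cluster of $G+G$. By Axioms 1 and 3, every main cluster of $G+G$ is a best set of one of the copies. So best sets exist, and for tractable $f$ one can be found in polynomial time.

**Lemma 1.** *Let $f$ satisfy Axioms 1–6.*

*(i) If $H\le G$, then $G\succeq H$.*

*(ii) If $S$ is a best set of $G$, then $G[S]\succeq G$. Moreover, $X\succ G$ whenever $X$ is obtained from $G[S]$ by raising one or more weights.*

*(iii) The relation $\succeq$ is complete and transitive.*

*Proof.* Let $S$ be a best set of $G$. For (i), apply Axiom 2 to $G+G$, reducing the second copy to $H$. For (ii), reduce the first copy to $G[S]$ instead. Then $S$ is a main cluster of $G[S]+G$, and Axiom 5 gives the second assertion.

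For (iii), suppose that $G\succeq H\succeq J$ but $J\succ G$. Let $S$ be a main cluster of $G+H$ lying in $G$, and let $T$ be a main cluster of $H+J$ lying in $H$.

The network $J+G$ has a link, since otherwise all its singletons would be main clusters. Its main clusters lie in $J$, so $J$ has a link. Hence $|T|\ge2$, so $H$ has a link, and therefore $|S|\ge2$.

Raise a weight inside $S$ slightly. By Axioms 5 and 6, the resulting $G'$ satisfies $J\succ G'$ and $G'\succ H$. Next raise a weight inside $T$ slightly. The resulting $H'$ satisfies $G'\succ H'$ and $H'\succ J$.

A main cluster of $G'+H'+J$ lies in one of the three summands, say $X$. By Axiom 2, $X\succeq Y$ for both other summands $Y$. This contradicts the cycle $J\succ G'\succ H'\succ J$. □

We use transitivity from now on without comment. For the next two lemmas, let $f$ satisfy Axioms 1–6, and suppose that a main cluster can be found in time $O(s^b)$ on inputs of length $s$, where $b\ge1$.

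Fix $k\ge2$. By Ramsey's theorem there is an $R\ge2$ such that every graph with at least $R$ nodes has a clique or an independent set of $k$ nodes. Call a graph $X$ *good* if $X\succ K_R$. Call a good graph $H$ *critical* if there is no good graph $X\to H$ with $|X|<|H|$. Note three facts.

- Some complete graph is good, by Axiom 4.
- Every good graph has more than $R$ nodes, by Lemma 1(i).
- For every good $X$ there is a critical $H\to X$. Indeed, take a good $H\to X$ with the fewest nodes.

We obtain an algorithm for $k$-clique in one of two ways, depending on the critical graphs. In both cases the algorithm and the constant in its running time depend on $k$, but the exponent does not.

**Lemma 2.** *Suppose that no critical graph has an independent set of $k$ nodes. Then $k$-clique can be decided in time $O(N^{3b})$.*

*Proof.* Choose a good $K_n$, and consider the critical graphs that have a homomorphism to $K_n$. There is at least one. Each is a union of $n$ independent sets, so it has at most $n(k-1)$ nodes. Up to isomorphism there are thus finitely many. Choose among them a graph $H$ that is minimal for the preorder $\to$. Then

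$$X\text{ good and }X\to H\quad\Longrightarrow\quad H\to X.\tag{2}$$

To see this, take a critical $H'\to X$. We have $H'\to H\to K_n$, so minimality gives $H\to H'\to X$.

Since $|H|>R$, the graph $H$ has a $k$-clique. The next step is a standard use of graph cores (see Grohe 2007, and Dalirrooyfard, Vuong and Vassilevska Williams 2019). Let $C$ be a subgraph of $H$ with the fewest nodes such that $H\to C$. It contains a $k$-clique $I$. By minimality, every homomorphism from $C$ to itself permutes the nodes. Some power of it is then the identity, so it is an automorphism.

Given an input graph $\Gamma$ with $N$ nodes, form a graph $C(\Gamma)$ as follows. Keep the nodes of $C$ outside $I$. Replace each $i\in I$ by *copies* $(i,u)$, one for each node $u$ of $\Gamma$. Let $\pi$ be the projection back to $C$. Link two nodes if their projections are linked in $C$ and, in case both are copies, their second coordinates are linked in $\Gamma$. Then $C(\Gamma)\to C\to H$, and

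$$H\to C(\Gamma)\quad\Longleftrightarrow\quad\Gamma\text{ has a $k$-clique}.\tag{3}$$

Indeed, a clique $(u_i)_{i\in I}$ embeds $C$ in $C(\Gamma)$ by $i\mapsto(i,u_i)$. Conversely, if $H\to C(\Gamma)$, there is a homomorphism $h$ from $C$ to $C(\Gamma)$. The map $\sigma=\pi\circ h$ is an automorphism, and $h\circ\sigma^{-1}$ sends each $i\in I$ to some copy $(i,u_i)$. These copies are pairwise linked, so the $u_i$ form a $k$-clique.

Let $X$ be obtained from $C(\Gamma)$ by replacing every node with $|H|$ unlinked nodes, and every link with a complete bipartite graph. Then $X\to C(\Gamma)$. If $\Gamma$ has a $k$-clique, then (3) gives $H\le X$, so $X\succeq H$. If it has none, then (2) and (3) show that $X$ is not good, so $K_R\succeq X$.

Finally, obtain $P$ from $K_R$ by raising one weight inside a best set by a small rational amount. By Lemma 1 and Axiom 6, we have $H\succ P\succ K_R$. The network $P$ does not depend on $\Gamma$.

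Now $X\succ P$ if $\Gamma$ has a $k$-clique, and $P\succ X$ otherwise. So any one main cluster of $X+P$ decides the question. This network has $O(N)$ nodes, and its weights come from a fixed finite set. □

In the other case we duplicate the nodes of an independent set. Criticality forces a best set to use at least $k$ duplicates, while resistance to hubs makes boundedly many sufficient. The method must then choose among the duplicates, and light links between them turn this choice into a search for a clique.

**Lemma 3.** *Suppose that some critical graph $H$ has an independent set $I$ of $k$ nodes, and that $f$ resists hubs. Then $k$-clique can be decided in time $O(N^{3b})$.*

*Proof.* Let $D$ be the set of nodes of $H$ outside $I$. Take $L\ge k$ and $\eta>0$ from the definition of resisting hubs, with $d=2|D|$.

For $n\ge1$ and $0\le\varepsilon<1$, define a network $Z(n,\varepsilon)$ on $D\cup(I\times\{1,\dots,n\})$. Call the nodes $(i,u)$ *copies*, and project $(i,u)$ to $i$. Any two distinct copies have weight $\varepsilon$. Every other pair has the weight of its projection in $H$. Since $I$ is independent,

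$$H\le Z(n,\varepsilon)\qquad\text{and}\qquad Z(n,0)\to H.$$

*Step 1: sets with fewer than $k$ copies rank below $H$.* Let $S$ be a nonempty set containing fewer than $k$ copies. The graph $Z(n,0)[S]$ has fewer nodes than $H$ and has a homomorphism to $H$. It is therefore not good, and

$$H\succ K_R\succeq Z(n,0)[S].$$

Up to isomorphism, $Z(n,\varepsilon)[S]$ depends only on $\varepsilon$, on $S\cap D$, and on the number of copies of each $i\in I$ in $S$. The last two data range over a finite set that does not depend on $n$. By Axiom 6 there is a rational $\varepsilon_0$ with $0<\varepsilon_0<\min\{1,\eta\}$ such that

$$H\succ Z(n,\varepsilon)[S]\tag{4}$$

for all $n$, all $\varepsilon\le\varepsilon_0$, and all nonempty $S$ with fewer than $k$ copies.

*Step 2: at most $L$ copies suffice.* Given an input graph $\Gamma$ with $N$ nodes, put

$$n=N+L,\qquad \varepsilon=\varepsilon_0/(kn)^2,\qquad Z=Z(n,\varepsilon).$$

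Let $m$ be the least number of copies in a nonempty set $S$ with $Z[S]\succeq Z$. Since $Z\succeq H$, relation (4) gives $m\ge k$.

The good graph $H$ has a link, so the largest weight of $Z+Z$ is $1$. The links between copies in $Z+Z$ have total weight at most $(kn)^2\varepsilon\le\eta$. Hence $Z+Z$ is a $(d,\eta)$-hub network, and $Z$ has a best set with at most $L$ nodes. By Lemma 1(ii), $m\le L$.

*Step 3: the algorithm.* For each $\ell=k,\dots,L$ do the following.

1. Add to $\Gamma$ exactly $\ell-k$ nodes, linked to each other and to all nodes of $\Gamma$. Then add isolated nodes to obtain a graph $\Gamma_\ell$ on $\{1,\dots,n\}$. It has an $\ell$-clique exactly when $\Gamma$ has a $k$-clique.
2. Obtain $Y_\ell$ from $Z$ by deleting each link between copies $(i,u)$ and $(j,u')$ for which $u,u'$ are not linked in $\Gamma_\ell$. This includes the case $u=u'$.
3. Compute a best set of $Y_\ell$. Accept if it contains at least $\ell$ copies and all its copies are pairwise linked in $Y_\ell$.

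Reject if no $\ell$ leads to acceptance. There are at most $L$ rounds. Each uses a network with $O(N)$ nodes and weights of $O(\log N)$ bits, so the running time is $O(N^{3b})$.

*Step 4: correctness.* If the algorithm accepts at $\ell$, the second coordinates of the copies found form a clique of at least $\ell$ nodes in $\Gamma_\ell$. So $\Gamma$ has a $k$-clique.

Conversely, suppose that $\Gamma$ has a $k$-clique, and consider $\ell=m$. Take a set $S_0$ with exactly $m$ copies and $Z[S_0]\succeq Z$. Change the second coordinates of these copies to the $m$ distinct nodes of a clique of $\Gamma_m$. This shows that $Z[S_0]\le Y_m$, and hence $Y_m\succeq Z$.

Let $S$ be the computed best set of $Y_m$. If $Z[S]\ne Y_m[S]$, then $Z[S]$ is obtained from $Y_m[S]$ by raising weights. Lemma 1(ii) then gives $Z[S]\succ Y_m\succeq Z$, contrary to Lemma 1(i).

Thus $Z[S]=Y_m[S]$, and the copies in $S$ are pairwise linked in $Y_m$. Also $Z[S]\succeq Y_m\succeq Z$, so $S$ contains at least $m$ copies. The algorithm accepts. □

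**Theorem 1.** *Assume ETH. Let $f$ be a tractable recursive clustering function on weighted networks that satisfies Axioms 1–6. Then there is a number $d$ such that, for every $L$ and every $\eta>0$, some $(d,\eta)$-hub network has only main clusters of more than $L$ nodes.*

*Proof.* Otherwise $f$ resists hubs. For each $k\ge2$, either Lemma 2 or Lemma 3 then applies. The exponent $3b$ does not depend on $k$, which contradicts (C). □

The main clusters in Theorem 1 satisfy $w(S)\le d|S|+\eta$. Their average degree therefore stays bounded as they grow, however ties are broken.

We can now determine which guarantees are possible. A *cohesion index* is an isomorphism-invariant real function $\kappa$ of graphs that does not decrease when links are added, and for which

$$\kappa_d=\lim_{n\to\infty}\kappa(B_{d,n})$$

exists in $[-\infty,\infty]$ for every $d$. Write $\kappa(G,S)$ for its value on the graph of strong links within $S$. Say that $f$ *guarantees level $t$* if

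$$\lim_{L\to\infty}\ \inf\{\kappa(G,S)\mid G\text{ a network},\ S\in M(G),\ |S|>L\}\ \ge\ t.$$

**Theorem 2.** *Assume ETH. Let $\kappa$ be a cohesion index and let $t\in(-\infty,\infty]$. Some tractable recursive clustering function on weighted networks satisfies Axioms 1–6 and guarantees level $t$ if and only if $\kappa_d\ge t$ for some $d\ge2$.*

*Proof.* If $\kappa_d\ge t$, then $F_d$ guarantees level $t$ by Proposition 2.

Conversely, let $f$ be such a function. Take $d\ge2$ from Theorem 1, and let $\eta<\theta$. There are main clusters $S$ of $(d,\eta)$-hub networks $G$ with $n=|S|$ arbitrarily large. Every strong link in $S$ touches one of at most $d$ nodes. Hence $\kappa(G,S)\le\kappa(B_{d,n})$, and it follows that $t\le\kappa_d$. □

The theorem gives, for example, the following verdicts.

| Index | $\kappa_d$ | Levels that can be guaranteed |
|---|---|---|
| minimum degree, edge connectivity, node connectivity | $d$ | all finite levels, but not $\infty$ |
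| average degree | $2d$ | all finite levels, but not $\infty$ |
| size of a largest matching | $d$ | all finite levels, but not $\infty$ |
| triangles per node | $\binom d2$ | all finite levels, but not $\infty$ |
| share of pairs that are linked | $0$ | no positive level |
| number of triangles, largest eigenvalue | $\infty$ | all levels |

Theorem 1 also proves hardness for concrete objectives without a separate reduction. The next result concerns the problem of Kawase and Miyauchi (2018) with a fixed size function. It covers $g(n)=n^\alpha$ for $1<\alpha<2$, as well as functions that are only barely superlinear.

**Corollary 1.** *Assume ETH. Let $g$ be a positive function such that $g(n)/n$ is nondecreasing and unbounded, and $g(n)/n^2\to0$. Then no polynomial-time algorithm finds a maximizer of $w(S)/g(|S|)$ in every weighted network.*

*Proof.* The function $g$ is superadditive, so $Q=w/g$ is a quality function. By superadditivity, every component of a maximizer is again a maximizer. Such an algorithm would therefore make $f_Q$ tractable.

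In a $(d,1)$-hub network, a heaviest link has quality $1/g(2)$. A set of $n$ nodes has quality at most $(dn+1)/g(n)$, which tends to zero. So $f_Q$ resists hubs, contrary to Proposition 1 and Theorem 1. □

**Remark 1.** Theorem 1 applies to methods defined on directed networks, by restricting them to undirected ones. The functions $F_d$ extend to directed networks by using the weights $(a_{ij}+a_{ji})/2$. ◁

The next proposition shows that tractability is a real part of the conflict, as are Axioms 2, 4 and 5.

**Proposition 3.** *There is a clustering function that satisfies Axioms 1–6 and resists hubs. If any one of Axioms 2, 4 and 5 is dropped, there is a tractable clustering function that satisfies the other five and resists hubs.*

*Proof.* See the Appendix. □

Dropping responsiveness moves the boundary but does not remove it. To locate it we use Gap-ETH. This hypothesis says that, for some $s,\epsilon>0$, no randomized algorithm running in time $O(2^{sn})$ distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which less than a share $1-\epsilon$ of the clauses can be satisfied.

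Chalermsook *et al.* (2017, Theorem 5.12) prove the following from Gap-ETH. There are $\alpha>0$ and $r_0$ such that, for all $q\ge r\ge r_0$, no algorithm running in time $O(N^{\alpha\sqrt r})$ distinguishes graphs with a $q$-clique from graphs with no complete bipartite subgraph $K_{r,r}$. Part (ii) below is a short consequence of their theorem.

**Theorem 3.** *(i) For every rational $\delta\in(0,1)$ there is a tractable clustering function satisfying all axioms but Axiom 5, such that each member of a main cluster $S$ has at least $|S|^{1-\delta}-1$ links within $S$ of weight at least $a^*(G)/2$.*

*(ii) Assume Gap-ETH. Let $f$ be tractable and satisfy Axioms 1–4, possibly on unweighted graphs only. Then, for some $r$, the function $f$ has arbitrarily large main clusters $S$ in unweighted graphs with $v(S)=O(|S|^{1-1/r})$.*

*Proof.* Part (i) is proved in the Appendix. For (ii), suppose that a main cluster of a graph can be found in time $O(N^c)$. Choose $r\ge r_0$ with $\alpha\sqrt r\ge c$.

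Suppose that all main clusters of $K_{r,r}$-free graphs have at most $L$ nodes. For each of the finitely many isomorphism types of graphs $H$ with $|H|\le L$, choose $n(H)$ with $K_{n(H)}\succ H$. Put $q=r+L+\max_H n(H)$.

Let a graph $G$ have a $q$-clique and a main cluster $S$ with $|S|\le L$. Keep only $S$ and $n(G[S])$ nodes of the clique outside $S$, and delete the links between these two parts. By Axiom 2, $S$ is still a main cluster, contrary to the choice of $n(G[S])$.

Thus all main clusters of graphs with a $q$-clique have more than $L$ nodes. The size of the computed cluster distinguishes the two cases of the cited theorem, a contradiction.

Hence there are arbitrarily large $K_{r,r}$-free main clusters. By Kővári, Sós and Turán (1954), a $K_{r,r}$-free graph on $n$ nodes has $O(n^{2-1/r})$ links. □

**Remark 2.** The proof of Theorem 1 uses light links in Lemma 3, so it does not apply to methods defined only on unweighted graphs. For those we have only Theorem 3(ii). We also do not know whether Axioms 1, 3 and 6 are indispensable in Theorem 1. ◁

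## Appendix

*Proof of Proposition 1.* Let $q(G)=\max_SQ(G[S])$. The inequality for disjoint unions shows that the maximum is attained on a connected set, and that $q(G+H)=\max\{q(G),q(H)\}$. If $G$ has a link, then $q(G)>0$, so maximizers have at least two nodes. Thus $f_Q$ is well defined, and $G\succeq H$ exactly when $q(G)\ge q(H)$.

Axioms 1 and 3 are immediate. The changes allowed in Axiom 2 preserve the quality of $S$ and raise the quality of no set. For a graph $H$ we have $q(H)\le\max_{j\le|H|}Q(K_j)<Q(K_n)$ for some $n$, which gives Axiom 4. Strict monotonicity gives Axiom 5, and continuity of $q$ gives Axiom 6.

The average degree is a quality function, and $F$ induces the same relation $\succeq$ as $f_v$. The same arguments therefore apply to $F$. For Axiom 2, note also that a larger connected maximizer in $G'$ would be one in $G$. The main clusters of $F$ are the components of the largest maximizer of $v$, which is found by maximum flow computations (Goldberg 1984). □

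*Proof of Proposition 2.* Let $\Phi(\lambda)$ be the right side of (1). For $t\ge0$, the numbers $\lambda(G,C)-t$ and $\Phi(t)-t^2$ have the same sign. Since $\Phi(t)$ is continuous and nondecreasing in the weights, so is $\lambda(G,C)$. Let $\lambda(G)=\max_C\lambda(G,C)$, with $\lambda(G)=0$ if there are no links. Both sides of (1) are homogeneous of degree two in the weights and $\lambda$ together, which gives scale invariance.

Suppose that $G$ has a link, and put $a=a^*(G)$. If the spine is a heaviest link, then

$$\Phi(\theta a)\ge\beta a(a-\theta a)=(\theta a)^2.$$

Hence $\lambda(G)\ge\theta a>0$.

Now let $C$ be an optimal spine and $S=S(G,C)$. Some term of (1) is positive, and $x_i$ takes its largest value at every node of $C$. So $C\subset S$. Every pair in $S$ that meets $C$ has weight above $\lambda(G)$, and is thus a strong link. In particular, $S$ is connected and has at least two nodes. If $|S|>d$, then $S\ne C$, which forces $|C|=d$. This proves Axiom 1 and the assertion about books. Axiom 3 is immediate.

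Let $G'$ be as in Axiom 2. The numbers $x_i$ are unchanged on $S$ and do not rise elsewhere. So $\Phi(\lambda(G))$ is unchanged for the spine $C$. Hence $\lambda(G',C)=\lambda(G)$ and $S(G',C)=S$. No other spine gains, so $S$ remains a main cluster. For networks without links the axiom is trivial.

In $G+H$, a spine meeting both summands has value zero. A spine inside one summand has $x_i=0$ on the other. Therefore $G\succeq H$ exactly when $\lambda(G)\ge\lambda(H)$, and Axiom 6 follows. Raising weights inside $S(G,C)$ strictly increases $\Phi$ at the old solution, which gives Axiom 5.

Every graph $H$ has $\lambda(H)<1$. For $n\ge d$, the number $\lambda(K_n)$ solves $\lambda^2=\beta\binom n2(1-\lambda)$, so it tends to $1$. This gives Axiom 4.

Finally, there are at most $|V|^d$ spines. For each of them, $\Phi$ is piecewise linear with breakpoints among the $x_i$, and rational comparisons locate the piece containing the solution. Thus $\lambda(G,C)$ is a root of a quadratic whose rational coefficients have polynomial length. Such roots can be compared exactly, with each other and with rationals, in polynomial time. □

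*Proof of Theorem 3(i).* Call a graph on $n$ nodes *dense* if it is connected and all its degrees are at least $n^{1-\delta}-1$. Complete graphs are dense, and adding links preserves denseness.

Give a pair $(t,S)$ with $t>0$ and $S\neq\emptyset$ the *value* $t(1-1/|S|)$. Let $\rho(G)$ be the greatest value of a pair with $G_t[S]$ complete. Let $\sigma(G)\ge\rho(G)$ be the greatest value of a pair with $G_t[S]$ dense. Declare $S$ a main cluster if, for some $t$, the graph $G_t[S]$ is dense and $(t,S)$ has value at least $\rho(G)$.

Since $\rho(G)\ge a^*(G)/2$, main clusters have the stated degrees, and they have at least two nodes if $G$ has a link. Axioms 1 and 3 are clear. The changes in Axiom 2 preserve $G_t[S]$ and cannot raise $\rho$.

We have $\rho(G+H)=\max\{\rho(G),\rho(H)\}$, so $G\succ H$ exactly when $\rho(G)>\sigma(H)$. Changing all weights by at most $\epsilon$ raises $\sigma$ by at most $\epsilon$, which gives Axiom 6. For a graph $H$ and $n>|H|$ we have $\sigma(H)\le1-1/|H|<\rho(K_n)$, which gives Axiom 4.

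For tractability we recurse into small neighborhoods, as in clique listing (Chiba and Nishizeki 1985). Given a graph and a node set $U$, run the following procedure.

1. While some $i\in U$ has fewer than $|U|^{1-\delta}-1$ neighbors in $U$, call the procedure on $i$ together with these neighbors, and then delete $i$ from $U$.
2. List the components of the graph induced on the remaining set $U$.

Every listed set induces a dense graph. Every clique in $U$ lies in a listed set: either it survives step 1, or it lies in the set passed to the recursive call when its first node is deleted, and induction applies.

Starting from $N$ nodes, a call at depth $j$ has at most $N^{(1-\delta)^j}$ nodes, and so makes at most that many direct calls. There are therefore at most $N^{1/\delta}$ calls at each depth. The depth is at most $N$, so the procedure runs in polynomial time.

If $G$ has no links, return a singleton. Otherwise run the procedure on $G_t$ for each link weight $t$, and return a listed set whose pair has the greatest value. The value $\rho(G)$ is attained with $t$ equal to a link weight. Hence the returned pair has value at least $\rho(G)$, and the set is a main cluster. □

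*Proof of Proposition 3.* In the definition of $F_d$, allow every set of at least two nodes as a spine, and put $x_i=0$ outside the spine. The verification of Axioms 1–6 is unchanged, with the whole of $K_n$ as the spine for Axiom 4. All pairs in a main cluster are now strong links. For $\eta<\theta$, main clusters of a $(d,\eta)$-hub network therefore have at most $d+1$ nodes.

In the next two examples, the main clusters of a network without links are the singletons.

Without Axiom 2, let the main clusters be the linked pairs contained in a main cluster of $F$. This function is tractable and satisfies Axioms 1 and 3. It has the same relation $\succeq$ as $F$, and it inherits Axioms 4–6 from $F$.

Without Axiom 4, let the main clusters be the heaviest links. Then $G\succeq H$ exactly when $a^*(G)\ge a^*(H)$, and the other axioms and tractability are immediate. In both examples main clusters have at most two nodes.

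Without Axiom 5, use the function of Theorem 3(i). If $\eta<1/2$ and $S$ is a main cluster of a $(d,\eta)$-hub network with $|S|>d$, then some member of $S$ has at most $d$ links of weight at least $1/2$. Hence $|S|^{1-\delta}\le d+1$. □
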